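\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{On Exponential Lower Bounds and Thresholds of Random CSPs under Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The BT model of Alekhnovich et al. describes backtracking and simple dynamic programming. Li and Liu asked for exponential lower bounds in this model on random constraint satisfaction problems. We prove such bounds for fully adaptive algorithms, well inside the satisfiable phase, and find the densities at which they begin. For random $k$-SAT with large $k$, this density is asymptotically \emph{half} of the satisfiability threshold. Above clause density $(1/2+\epsilon)2^k\ln2$, every BT algorithm that succeeds with constant probability has a computation tree of expected size $2^{\Omega(n)}$. Below $(1/2-\epsilon)2^k\ln2$, an algorithm of width one succeeds with probability $1-\epsilon$, using the unrestricted computation that the model allows. For Model RB with any arity $k\ge2$, the transition is from width one to expected size $2^{\Omega(n\log n)}$, and it occurs at exactly $1/k$ of the first moment threshold.
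\end{abstract}

\end{frontmatter}

\section{Introduction to Backtracking model and random CSPs}

The BT model of Alekhnovich et al. \cite{bt}, also called priority branching trees, extends the priority algorithms of \cite{bnr}. An algorithm reads its input one item at a time, in an order of its choice, and may try several decisions for each item. The known exponential lower bounds for Knapsack \cite{bt,ll} and 3-SAT \cite{bt} use instances built for the purpose. Li and Liu \cite{ll} ended their paper by asking for a lower bound on \emph{random} constraint satisfaction problems (CSPs), naming Model RB \cite{xl}. We answer this question for Model RB and for random $k$-SAT with large $k$.

A CSP instance $\Phi$ is a list of constraints $C_1,\dots,C_m$ on a set $V$ of $n$ variables, each with $d$ possible values. As in \cite{bt}, the \emph{item} of a variable $x$ describes all its constraints in full: it consists of $x$ and all pairs $(i,C_i)$ such that $x$ occurs in $C_i$. A decision is a value for $x$.

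\begin{definition}
A BT algorithm $\mathcal A$ has two functions for each $t<n$. The ordering function maps items $I_1,\dots,I_t$ and decisions $a_1,\dots,a_t$ to a total order of all possible items. The choice function maps $I_1,\dots,I_{t+1}$ and $a_1,\dots,a_t$ to a list of distinct values, possibly empty.
\end{definition}

These functions may depend on the input distribution, and the cost of computing them is ignored. The algorithm is
\begin{itemize}
\item \emph{fixed} if it always uses the same order,
\item \emph{adaptive} if the order depends only on the items read,
\item \emph{fully adaptive} if the order may also depend on the decisions.
\end{itemize}

\begin{definition}
The computation tree $T(\Phi)$ has the empty sequence as its root. At a node $(I_1,\dots,I_t,a_1,\dots,a_t)$ with $t<n$, let $I_{t+1}$ be the unread item of $\Phi$ that is earliest in the node's order. The node has one child for each value $a_{t+1}$ listed by the choice function, from left to right. We say that $\mathcal A$ \emph{solves} $\Phi$ if the decisions at some node of depth $n$ satisfy $\Phi$. The leftmost such node gives the \emph{output}.
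\end{definition}

The size $|T(\Phi)|$ is the number of nodes, and the width is the largest number of nodes on one level. Our lower bounds say that for some $c>0$ every fully adaptive algorithm satisfies
\begin{equation}\label{main}
\Pr[\mathcal A\text{ solves }\Phi]\le d^{-cn}\,\Ex|T(\Phi)|+o(1),
\end{equation}
where $c$ and the $o(1)$ term do not depend on $\mathcal A$. Let $\rho$ be the constraint density, scaled so that the first moment bound on satisfiability is $\rho=1$ (asymptotically in $k$, for $k$-SAT). For random $k$-SAT with $k\ge k_0(\epsilon)$, we prove (\ref{main}) for $\rho\ge1/2+\epsilon$ and show that width one suffices for $\rho\le1/2-\epsilon$. For Model RB we prove (\ref{main}) for $\rho>1/k$ and show that width one suffices for $\rho<1/k$.

By (\ref{main}), an algorithm of width at most $d^{cn/2}$ fails with high probability (w.h.p.). By averaging, (\ref{main}) also holds for randomized algorithms. For adaptive algorithms it bounds depth-first search too: w.h.p. the first $W=\lfloor d^{cn/2}\rfloor$ nodes visited contain no solution. Indeed, all nodes on a level have then read the same items, so the choice function can cut each level down to its $W$ leftmost nodes.

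We know of no earlier superpolynomial lower bound under BT model for either distribution. Exponential bounds on satisfiable random $k$-SAT are known for particular DPLL heuristics \cite{abm}, and tree-like resolution bounds are known for Model RB \cite{xl2}. Random $k$-SAT can be solved in polynomial time up to clause density about $2^k\ln k/k$ \cite{co}, and low degree polynomials fail a constant factor above it \cite{bh}. Overlap gap arguments such as \cite{gs,bh} use the stability of an algorithm under resampling, which BT algorithms need not have. Closer to our setting are the lower bounds for online algorithms on independent sets \cite{gkw} and on perceptrons \cite{ls}.

\section{General lower bound strategy}

A node knows more than the items it has read. It also knows that no unread item came earlier in its orders. So the unseen part of the instance is no longer uniformly random. This matters: the algorithm of Section 4 learns the whole formula by the time it has assigned about half of the variables.

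Our strategy is to follow the conditional probability of the eventual output along the path that finds it. This probability starts exponentially small and ends at 1. If the tree is small it seldom jumps, so at some node the output is one of a few candidates, each of them still unlikely. We then show that what a node knows cannot make such a list of candidates likely to succeed.

For a possible node $v$, let $R$ be the set of variables it has read and $\sigma$ the assignment it gives them. Call $(R,\sigma)$ the \emph{type} of $v$. Let $E_v$ be the event that $v\in T(\Phi)$. Let $F_v\supseteq E_v$ be the event that the variables of $R$ have the items recorded in $v$.

\begin{lemma}\label{local}
(a) There are sets $A_x$, $x\notin R$, such that $E_v$ holds exactly when $F_v$ holds and the item of every $x\notin R$ lies in $A_x$.

(b) For each type and each $\delta>0$, the probability that $T(\Phi)$ has a node of that type with $\Pr[E_v\mid F_v]\le\delta$ is at most $\delta$.
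\end{lemma}

\noindent\emph{Proof}: For (a), let $A_x$ consist of the items of $x$ that come after the chosen item in every order used on the path to $v$. For (b), note that the type and the items of $R$ determine $v$. Its first item is the earliest of these items in the order of the root, $\sigma$ gives the first decision, and so on. Hence distinct nodes of one type have disjoint events $F_v$. Now sum $\Pr[E_v]\le\delta\Pr[F_v]$. \hfill$\Box$

For the next lemma, consider a finite rooted forest in which every node has at most $B$ children and carries nonempty events $\Omega_v\subseteq E_v$. Unless $v$ is a leaf, $\Omega_v$ is the union of the events $\Omega_w$ of its children. Every instance in $\Omega=\bigcup_v\Omega_v$ has a \emph{label}. Put
\[
f_v(\ell)=\Pr[\Omega_v\text{ holds and the label is }\ell\mid E_v].
\]
Given $0<\xi<\xi'<1$, call $\ell$ \emph{critical} at $v$ if $\xi\le f_v(\ell)\le\xi'$. At most $1/\xi$ labels are critical at $v$. Let $D_v$ be the set of instances in $\Omega_v$ whose label is critical at $v$.

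\begin{lemma}\label{track}
Suppose that $f_v(\ell)<\xi$ for every root $v$ and label $\ell$, and that $f_v(\ell)=1$ whenever $v$ is a leaf and $\ell$ occurs in $\Omega_v$. Then
\[
\Pr[\Omega]\le\sum_v\Big(\Pr[D_v]+\frac{B\xi}{\xi'}\Pr[E_v]\Big).
\]
\end{lemma}

\noindent\emph{Proof}: An instance in $\Omega$ with label $\ell$ lies in the events $\Omega_w$ along a path from a root to a leaf. Let $w$ be the first node of this path with $f_w(\ell)\ge\xi$, and let $v$ be its parent. If the instance is not in $D_w$, then
\[
\xi'\Pr[E_w]<f_w(\ell)\Pr[E_w]\le f_v(\ell)\Pr[E_v]<\xi\Pr[E_v].
\]
The children $w$ of $v$ that obey this inequality have $\sum_w\Pr[E_w]\le(B\xi/\xi')\Pr[E_v]$. \hfill$\Box$

We also need a standard inequality, which goes back to Erd\H{o}s \cite{er}.

\begin{lemma}\label{box}
Let $z_1,\dots,z_L$ be independent, with $\Pr[(z_1,\dots,z_L)\in H]=\mu$. Take $t$ independent copies of each $z_j$. With probability at least $\mu^{t^L}$, all $t^L$ ways of choosing one copy of each coordinate give points of $H$.
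\end{lemma}

\noindent\emph{Proof}: Replace the coordinates by their $t$ copies one at a time. Conditioning on the other coordinates and using Jensen's inequality, each replacement turns a probability $\mu'$ into at least $(\mu')^t$. \hfill$\Box$

\section{Lower Bound of Random $k$-SAT}

\begin{description}
\item[Random $k$-SAT] with density $\rho$ is defined by:
\begin{itemize}
\item Input: $m=\lfloor\rho\,2^kn\ln2\rfloor$ independent clauses, each a sequence of $k$ independent uniform literals on $n$ Boolean variables.
\item Output: an assignment that satisfies every clause.
\end{itemize}
\end{description}

For fixed $\rho<1$ and large $k$, the formula is satisfiable w.h.p. \cite{ap}. Building on \cite{ahi}, Alekhnovich et al. proved the following with formulas that encode linear systems over $GF(2)$.

\begin{theorem}[\cite{bt}]
A fully adaptive BT algorithm that solves all satisfiable instances of 3-SAT has width $2^{\Omega(n)}$ on some instance.
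\end{theorem}

Our main result is a bound of the same strength for uniformly random formulas.

\begin{theorem}\label{lower}
For every $\epsilon\in(0,1/10)$ there is $k_0$ such that, for all fixed $k\ge k_0$ and $\rho\ge1/2+\epsilon$, there is $c>0$ for which every fully adaptive BT algorithm for random $k$-SAT satisfies
\[
\Pr[\mathcal A\text{ solves }\Phi]\le2^{-cn}\,\Ex|T(\Phi)|+o(1).
\]
\end{theorem}

Throughout, $n$ is large in terms of all constants. We write $o_k(1)$ for a quantity that tends to 0 as $k\to\infty$ with $\epsilon$ fixed.

\subsection{Typical formulas}

Put $\zeta=k^{-1/2}$ and $t_0=\lceil n\ln\ln k/k\rceil$, so that $(1-t_0/n)^k=(1+o_k(1))/\ln k$. Fix $\beta\in(0,1/8)$, depending only on $\epsilon$, such that $\sum_{j\le4\beta n}\binom nj\le e^{\epsilon n/10}$. Let $\Phi_R$ consist of the clauses that contain a variable of $R$. Distances are Hamming distances.

Let $N(i)$ be the set of indices of clauses that share a variable with $C_i$, including $i$. Call $C_i$ \emph{regular} if its $k$ variables are distinct and no other clause contains two of them. Call a formula \emph{$K$-sparse} if each variable is in at most $\ln n$ clauses, at most $\sqrt n$ clauses are not regular, and $\sum_i|N(i)|^2\le Kn$. Subformulas inherit this property.

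\begin{lemma}\label{typ}
For large $k$ and $\rho\ge1/2+\epsilon$, w.h.p. the following hold, the first two for every set $R$ of $t_0$ variables.
\begin{itemize}
\item[(P1)] For every solution $\tau$ of $\Phi_R$ there is a set of fewer than $\zeta n$ variables outside which all solutions of $\Phi_R$ within distance $2\zeta n$ of $\tau$ agree with $\tau$.
\item[(P2)] Let $|S|\le(1/2+\epsilon/2)n$ and let $z$ be an assignment to $V\setminus S$. There are no $k$ solutions of $\Phi_R$, at pairwise distance at least $\zeta n$, that each differ from $z$ on at most $4\beta n$ variables of $V\setminus S$.
\item[(P3)] Every set $U$ of at least $(1/2+\epsilon/4)n$ variables contains at least $\frac m2(|U|/n)^k$ clauses.
\item[(P4)] $\Phi$ is $K$-sparse, for a constant $K=K(k,\rho)$.
\end{itemize}
\end{lemma}

Property (P1) is a form of freezing. Achlioptas and Ricci-Tersenghi \cite{art} proved that all clusters have frozen variables above $\rho=4/5+o_k(1)$, and Braunstein et al. \cite{bdsz} predicted the value $1/2$ by the cavity method. Property (P2) is a multi-solution overlap bound in the spirit of \cite{gs,bh}.

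\medskip
\noindent\emph{Proof}: Suppose (P1) fails at $\tau$. List solutions $\tau^1,\tau^2,\dots$ within distance $2\zeta n$ of $\tau$. Let $Z_j$ be the set of variables on which $\tau^j$ is the first of them to differ from $\tau$. Stop when $Z=\bigcup Z_j$ first has size at least $\zeta n$. Then $|Z|\le3\zeta n$.

We divide $Z_1,Z_2,\dots$ into consecutive groups. Each $Z_j$ of size at least $n/k^3$ forms a \emph{large} group by itself. Each run of the other sets is cut into \emph{small} groups of at most $2n/k^3$ variables, all but the last having at least $n/k^3$. There are at most $3k^3$ groups. Record $R$, $\tau$, $Z$, the group number of each variable of $Z$, and which groups are large. The number of records is at most
\[
\binom n{t_0}2^n\,2^{3k^3}\sum_{j\le3\zeta n}\binom nj(3k^3)^j=2^{(1+o_k(1))n}.
\]

Consider a $k$-tuple of variables that meets $R$, meets $Z$, and has no two entries in one small group. The fraction of such tuples is at least $1-(1-t_0/n)^k-(1-\zeta)^k-1/k=1-o_k(1)$. If $Z_j$ is the first set that meets the tuple, then on the tuple $\tau^j$ differs from $\tau$ exactly in $Z_j$. These are exactly the entries in the first group that meets the tuple. So the record determines two different clauses on this tuple that cannot occur in $\Phi$: the one falsified by $\tau$ and the one falsified by $\tau^j$. The probability that none of these clauses occurs is at most $\exp(-(2-o_k(1))2^{-k}m)\le2^{-(1+2\epsilon-o_k(1))n}$. A union bound over records proves (P1).

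For (P2), there are at most $6^n$ triples $(R,S,z)$, and then at most $2^{(1/2+\epsilon/2)n}e^{\epsilon n/10}$ choices for each of the $k$ assignments. A random clause meets $R$ and is falsified by one of them with probability at least
\[
k2^{-k}\big(1-(1-t_0/n)^k\big)-\binom k22^{-k}(1-\zeta)^k=(1-o_k(1))k2^{-k}.
\]
So the expected number of counterexamples is at most
\[
6^n\exp\Big(-kn\Big(\frac{\epsilon\ln2}2-\frac\epsilon{10}-o_k(1)\Big)\Big)=o(1).
\]

In (P3) the mean number of clauses inside $U$ is at least $(1+\epsilon/2)^kn/3\ge8n$. The Chernoff bound gives failure probability at most $e^{-n}$ for each of at most $2^n$ sets. In (P4), degrees are binomial with bounded mean, and the expected number of clauses that are not regular is $O(1)$. Finally, $\sum_i|N(i)|^2$ has mean and variance $O(n)$, since both are bounded by a constant times the expected number of connected sets of at most five clauses. \hfill$\Box$

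By (P1), ``distance less than $\zeta n$'' is an equivalence relation on the solutions of $\Phi_R$. Call its classes \emph{clusters}. The \emph{core} of a cluster is the partial assignment on which all its members agree. It leaves fewer than $\zeta n$ variables unassigned.

\subsection{Switching}

The next lemma is the main step. Roughly, conditions that are checked on each item separately cannot make it likely that one of a few widely spread partial assignments survives.

Let $U$ be a set of variables with $n/2\le|U|\le n$, and let $J$ be an index set with $n\le|J|\le Kn$. Let $P$ be the uniform distribution on formulas $G=(C_i)_{i\in J}$ over $U$. Write $G_x$ for the set of pairs $(i,C_i)$ such that $x$ occurs in $C_i$.

\begin{lemma}\label{switch}
Given $k,\beta,K$, there is $\gamma_0>0$ such that for fixed $\gamma\in(0,\gamma_0]$ and large $n$ the following cannot all hold.
\begin{itemize}
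\item[(a)] $E=\{G:G_x\in A_x\text{ for all }x\in U\}$ for some sets $A_x$, and $P(E)\ge4^{-n}$.
\item[(b)] $D\subseteq E$ consists of $K$-sparse formulas, and $|D|\ge e^{-\gamma n}|E|$.
\item[(c)] Each $G\in D$ has a partial assignment $\omega_G$ on $U$ that falsifies no clause of $G$. At most $e^{4\gamma n}$ different $\omega_G$ occur.
\item[(d)] For every $D'\subseteq D$ with $|D'|\ge e^{-\gamma n}|D|$ there is $S\subseteq U$ with $|J|(|S|/|U|)^k\ge32n/\beta$, such that each literal on $S$ is false under $\omega_G$ for at least a fraction $\beta$ of the $G\in D'$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof}: Assume (a)--(d), with $\gamma\le1/4$. Take indices $(i_1,\dots,i_k)$ whose clauses $C_{i_a}=(\ell^a_1,\dots,\ell^a_k)$ contain $k^2$ distinct variables. To \emph{rotate} them is to replace each $C_{i_a}$ by
\[
C'_a=(\ell_1^a,\ell_2^{a+1},\dots,\ell_k^{a+k-1}),
\]
with superscripts taken modulo $k$. Call the tuple a \emph{switch} of $G\in D$ if the new formula is in $E$ and $\omega_G$ falsifies $C'_1=(\ell^1_1,\dots,\ell^k_k)$.

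Steps 1 to 4 show that at least half of the $G\in D$ have at least $c_1|J|^k$ switches, where $c_1>0$ depends only on $k,\beta,K$. Suppose instead that the set $D_0$ of formulas with fewer switches has $|D_0|\ge|D|/2$.

\medskip
\noindent\emph{Step 1: making clauses nearly independent.} The \emph{view} of $G$ at $i$ is
\[
y=(i,(\ell_1,g_1),\dots,(\ell_k,g_k)),
\]
where $C_i=(\ell_1,\dots,\ell_k)$ and $g_p=G_x\setminus\{(i,C_i)\}$ for the variable $x$ of $\ell_p$. Its \emph{base} is $(i,C_i)$. Let $Y_i$ be the view together with $k$ bits that say which $\ell_p$ are false under $\omega_G$. By sparsity, $Y_i$ takes at most $\exp(O(\ln^2n))$ values.

We use the pinning argument of \cite{mo,rt}. Let $G$ be uniform in $D_0$, and let $i_1,i_2,\dots$ be independent and uniform in $J$. The entropies $h_t=H(Y_{i_{t+1}}\mid Y_{i_1},\dots,Y_{i_t})$ are nonincreasing and are $O(\ln^2n)$. So $h_t-h_{t+k}=o(1)$ for some $t\le\sqrt n$. Given the first $t$ observations, the relative entropy of the next $k$ with respect to the product of their marginals has mean
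\[
kh_t-(h_t+\dots+h_{t+k-1})=o(1).
\]
This conditioning makes $G$ uniform on a subset $D'$ of $D_0$. For fixed $i_1,\dots,i_t$ there are only $e^{o(n)}$ such subsets, so w.h.p. $|D'|\ge e^{-\gamma n}|D|$. By the inequalities of Markov and Pinsker, we can fix a set $D'$ of this size with the following property. If $G$ is uniform in $D'$ and $i_1,\dots,i_k$ are uniform in $J$, then $(Y_{i_1},\dots,Y_{i_k})$ is within total variation distance $o(1)$ of $k$ independent copies of $Y_{i_1}$. Note that $P(D')\ge4^{-n}e^{-2\gamma n}\ge e^{-2n}$.

For uniform $(G,i)\in D'\times J$, let $q(y)$ be the probability that the view is $y$. Let $q_b(y)$ be the probability that the view is $y$ and its $b$th literal is false under $\omega_G$.

\medskip
\noindent\emph{Step 2: comparing with a product measure.} Put $w=(2|U|)^{-k}$. Define a distribution $\pi$ on potential views as follows. The base is uniform. Given the base, the $g_p$ are independent, and $g_p$ equals any given set $g$ of indexed clauses containing the variable of $\ell_p$ with probability $w^{|g|}/\Lambda$. There are at most $k|J|/(w|U|)$ such indexed clauses, so the normalizing constant satisfies $\Lambda\le e^{2kK}$.

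Put $c_0=\beta/(16kK)$. We claim that there is $\eta=\eta(k,\beta,K)>0$ such that every set $Q$ of views satisfies
\begin{equation}\label{ui}
\pi(Q)\le\eta\quad\Longrightarrow\quad q(Q)\le c_0 .
\end{equation}
Suppose a $K$-sparse $G$ has at least $c_0|J|/2$ views in $Q$. At least $c_0n/3$ of them are at regular clauses. At most $Kn$ ordered pairs $(i,i')$ have $N(i)\cap N(i')\ne\emptyset$. By Tur\'an's theorem, $u=\lceil c_0^2n/(9K)\rceil$ of these regular views have pairwise disjoint sets $N(i)$.

A regular view $y$ prescribes $1+\sum_p|g_p|$ clauses. Under $P$ these all appear with probability $|J|\Lambda^k\pi(y)$, and prescriptions on disjoint index sets are independent. So the formulas in question have $P$-measure at most $(|J|\Lambda^k\eta)^u/u!$. This is at most $e^{-3n}$ for small $\eta$. Hence $q(Q)\le c_0/2+e^{-n}\le c_0$, proving (\ref{ui}).

\medskip
\noindent\emph{Step 3: many bases can be false at each position.} For a base $e$, write $q_b(e)$ and $\pi(e)$ for the marginals. Let $M$ be the set of bases with $q_b(e)\ge\frac\beta4\pi(e)$ for all $b$. Take $S$ from (d), and let $M'$ be the set of bases outside $M$ whose variables all lie in $S$. For each $e\in M'$ fix a position $b(e)$ at which the inequality fails.

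For a partial assignment $\omega$, let $X_\omega(G)$ count the bases $e\in M'$ that occur in $G$ and whose literal at $b(e)$ is false under $\omega$. Under $P$ this is a sum of independent indicators. If $\mu_\omega$ is its mean, then $\Ex_Pe^{\mu_\omega/2-X_\omega}\le1$. Sum this over the at most $3^n$ choices of $\omega$, and use $P(D')\ge e^{-2n}$ and Jensen's inequality. We get
\[
\Ex_{G\in D'}\big[\mu_{\omega_G}/2-X_{\omega_G}(G)\big]\le4n.
\]
By (d), the mean of $\mu_{\omega_G}$ is at least $\beta|J|\pi(M')$. By the choice of $b(e)$, the mean of $X_{\omega_G}(G)$ is at most $\frac\beta4|J|\pi(M')$. Thus $\pi(M')\le16n/(\beta|J|)$, and
\[
\pi(M)\ge(|S|/|U|)^k-\pi(M')\ge16n/(\beta|J|)\ge1/K.
\]

Let $H_b=\{y:q_b(y)\ge c_0\pi(y)\}$, and let $M_b$ be the set of $e\in M$ with $\pi(H_b\mid e)<\eta$. The views outside $H_b$ have $q_b$-measure at most $c_0$. By (\ref{ui}), so do the views in $H_b$ whose base is in $M_b$. Hence $\frac\beta4\pi(M_b)\le2c_0$, that is, $\pi(M_b)\le1/(2kK)$. Therefore
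\begin{equation}\label{bases}
\pi\{e:\pi(H_b\mid e)\ge\eta\text{ for all }b\}\ge1/(2K).
\end{equation}

\medskip
\noindent\emph{Step 4: finding switches.} Consider $k$ views $y^b=(i_b,(\ell^b_p,g^b_p)_p)$, and form the clauses $C'_a$ as above. Call the views \emph{compatible} if for all $a$ and $p$, with $b=a+p-1$,
\begin{equation}\label{comp}
g_p^b\cup\{(i_a,C'_a)\}\in A_x,\qquad x\text{ being the variable of }\ell_p^b .
\end{equation}
For views of a formula in $E$ on $k^2$ distinct variables, this says exactly that the rotated formula is in $E$.

Let $z_0=i$ be uniform in $J$. Independently for $1\le p\le k$, let $z_p=(\ell_p,g_{p,1},\dots,g_{p,k})$, where $\ell_p$ is a uniform literal and the $g_{p,b}$ are drawn independently as in the definition of $\pi$. A point $z=(z_0,\dots,z_k)$ gives $k$ views $y_b(z)=(i,(\ell_p,g_{p,b})_p)$. Each has law $\pi$, and they are independent given their common base. By (\ref{bases}), the event
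\[
H=\{z:y_b(z)\in H_b\text{ for all }b\}
\]
has probability at least $\eta^k/(2K)$. Take $k$ copies $z_p^1,\dots,z_p^k$ of each coordinate. By Lemma \ref{box}, all combinations lie in $H$ with probability at least $\eta'=(\eta^k/(2K))^{k^{k+1}}$.

The views $y^b=y_b(z_0^b,\dots,z_k^b)$ are independent with law $\pi$. Suppose all combinations lie in $H$. Then $y^b\in H_b$ for every $b$. Given $a$, $p$ and $b=a+p-1$, consider also the view
\[
y_b(z_0^a,z_1^a,z_2^{a+1},\dots,z_k^{a+k-1})\in H_b .
\]
Its base is $(i_a,C'_a)$, and its $p$th set is the set $g^b_p$ of $y^b$. Every member of $H_b$ has positive $q_b$-measure, so it is a view of some formula in $E$. This gives (\ref{comp}), so the $y^b$ are compatible. It follows that
\[
\sum_{(y^1,\dots,y^k)\text{ compatible}}\ \prod_{b=1}^kq_b(y^b)\ge c_0^k\eta' .
\]

Now take $G$ uniform in $D'$ and $k$ uniform indices. By Step 1, with probability at least $c_0^k\eta'-o(1)$ their views are compatible and every $\ell_b^b$ is false under $\omega_G$. By sparsity, their $k^2$ variables are distinct w.h.p. So the average number of switches over $D'$ exceeds $c_1|J|^k$ for $c_1=c_0^k\eta'/2$. This contradicts $D'\subseteq D_0$.

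\medskip
\noindent\emph{Step 5: counting.} Choose $\delta>0$ with $k\sqrt{kK\delta}\le c_1/2$ and $2k\delta/c_1\le1/e$, and put $t=\lfloor\delta n\rfloor$. In a formula $G\in D$ with at least $c_1|J|^k$ switches, pick $t$ switches in sequence, on disjoint sets of variables. By Cauchy--Schwarz, at most $\sqrt{ktKn}\le|J|\sqrt{kK\delta}$ clauses share a variable with those already picked. So each pick has at least $c_1|J|^k/2$ options. Rotate all $t$ switches. Each variable takes part in at most one rotation, so the result $G'$ is in $E$.

Conversely, fix $G'$ and $\omega_G$. At most $kt$ clauses of $G'$ are falsified by $\omega_G$, and they include the first clause of every switch. So there are at most $(kt|J|^{k-1})^t$ possible sequences, and the sequence determines $G$. Hence
\[
\frac{|D|}2\Big(\frac{c_1|J|^k}2\Big)^t\le|E|\,e^{4\gamma n}\big(kt|J|^{k-1}\big)^t ,
\]
which gives $|D|\le2e^{4\gamma n-t}|E|$. For $\gamma\le\gamma_0=\min(\delta/6,1/4)$ this contradicts (b). \hfill$\Box$

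\subsection{Proof of Theorem \ref{lower}}

Call a node of depth $t$ \emph{rare} if $\Pr[E_v\mid F_v]\le(n^2\binom nt2^t)^{-1}$. By Lemma \ref{local}(b), w.h.p. the tree has no rare node. Let $\Omega$ be the event that $\mathcal A$ solves $\Phi$, that (P1)--(P4) hold, and that no node of $T(\Phi)$ is rare. It suffices to bound $\Pr[\Omega]$.

Let $\Omega_v$ be the part of $\Omega$ on which the path to the output passes through $v$. We apply Lemma \ref{track} to the nodes of depth at least $t_0$ with $\Omega_v\ne\emptyset$. A root has read a set $R$ of size $t_0$ and determines $\Phi_R$. Label an instance by the cluster of $\Phi_R$ that contains its output. Take
\[
\gamma=\min(\gamma_0,1/(30\ln k)),\qquad\xi=e^{-4\gamma n},\qquad\xi'=e^{-3\gamma n}.
\]
By (P4) we may take $B=\exp(O(\ln^2n))$. A leaf determines the whole formula, so the condition on leaves holds.

For a node $v$, let $U$ be the set of unread variables and $J$ the set of indices of unseen clauses. Given $F_v$, the unseen clauses form a uniform formula $G$ over $U$. At a root, (P3) gives $2^{-k}|J|\ge n/(6\ln k)$. A cluster $\ell$ has at most $2^{\zeta n}$ members and the root is not rare, so for large $k$
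\[
f_v(\ell)\le n^2\binom n{t_0}2^{t_0}\cdot2^{\zeta n}(1-2^{-k})^{|J|}\le e^{-n/(7\ln k)}<\xi .
\]

We claim that $\Pr[D_v]<e^{-\gamma n}\Pr[E_v]$ for every $v$. Suppose not, and regard $E=E_v$ and $D=D_v$ as sets of formulas $G$. Condition (a) of Lemma \ref{switch} follows from Lemma \ref{local}(a) and the fact that $v$ is not rare. Condition (b) follows from our supposition and (P4). For (c), let $\omega_G$ be the core of the label, restricted to $U$. The output extends it and satisfies $G$, and there are at most $e^{4\gamma n}$ critical labels.

For (d), let $G$ be uniform in a set $D'\subseteq D$ with $|D'|\ge e^{-\gamma n}|D|$. Each cluster contains the output with probability at most $e^{2\gamma n}\xi'=o(1)$. Let $S_0$ be the set of variables that take each value in the output with probability at least $2\beta$. Let $z$ give every other variable its more likely value. By Markov's inequality, with probability at least $1/2$ the output differs from $z$ on at most $4\beta n$ variables outside $S_0$. Such outputs therefore occur in $k$ different clusters, and (P2) gives $|S_0|>(1/2+\epsilon/2)n$. Also $S_0\subseteq U$, since all these outputs extend the decisions of $v$.

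At most $\zeta n/\beta\le\epsilon n/4$ variables are left unassigned by the core with probability more than $\beta$. Remove them from $S_0$ to obtain $S$. Every literal on $S$ is false under $\omega_G$ with probability at least $\beta$. Moreover $|U|\ge|S|\ge(1/2+\epsilon/4)n$, so (P3) gives
\[
|J|(|S|/|U|)^k\ge\frac m2\Big(\frac12+\frac\epsilon4\Big)^k\ge\frac{32n}\beta
\]
for large $k$. This proves (d). It also gives $|U|\ge n/2$ and $|J|\ge n$, while $|J|\le Kn$ follows from (P4). We have contradicted Lemma \ref{switch}, so the claim holds.

Since $\sum_v\Pr[E_v]\le\Ex|T(\Phi)|$, Lemma \ref{track} gives $\Pr[\Omega]\le(1+B)e^{-\gamma n}\Ex|T(\Phi)|$. The theorem follows with $c=\gamma/2$. \hfill$\Box$

\section{Upper Bound of Random $k$-SAT}

The constant $1/2$ in Theorem \ref{lower} cannot be lowered.

\begin{theorem}\label{upper}
For every $\epsilon\in(0,1/10)$ there is $k_0$ such that, for all fixed $k\ge k_0$ and $\rho\le1/2-\epsilon$ and all large $n$, an adaptive BT algorithm of width one solves random $k$-SAT with probability at least $1-\epsilon$.
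\end{theorem}

\noindent\emph{Proof}: Fix a set $U$ of $\lfloor(1-\epsilon)n/2\rfloor$ variables and let $O=V\setminus U$. Call a clause \emph{exceptional} if it lies inside $U$, or if more than $0.9k$ of its literals are negative literals on $O$. A clause is \emph{pending} if no decision has yet satisfied it, and either it is exceptional or at least $k/20$ of its positions hold read variables. The algorithm has three phases.

\begin{enumerate}
\item While there is a pending clause, take one with the fewest unread positions, breaking ties by index. Read the variable in its first unread position and set it to satisfy the clause. We count it as a failure if there is no such position.
\item Read the remaining variables of $O$ and set them to true.
\item Every clause has now been seen. Find a satisfying extension by exhaustive search, if there is one, and follow it.
\end{enumerate}

This is a BT algorithm. Given the past, an item shows whether its variable is in the first unread position of a pending clause, and it shows that clause's priority. In Phase 1 we order such items by their best clause and put the items of $O$ next. The item received tells us whether Phase 1 is over. With width one, past decisions are functions of past items, so the algorithm is adaptive.

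\medskip
\noindent\emph{Phase 1 is short.} Put $z=\lfloor n/k^2\rfloor$. A position holds a negative literal on $O$ with probability at most $0.3$. So the expected number of exceptional clauses is at most
\[
m\big(2^{-k}(1-\epsilon)^k+2^{0.47k}0.3^{0.9k}\big)\le\big((1-\epsilon)^k+2^{-0.09k}\big)n,
\]
and w.h.p. there are fewer than $z$. The probability that some $2z$ variables occupy at least $k/20$ positions in each of $z$ clauses is at most
\[
\binom n{2z}\binom mz\big(2^k(2/k^2)^{k/20}\big)^z=o(1).
\]
Each step satisfies a pending clause. So w.h.p. fewer than $2z$ clauses are ever pending in Phase 1, and the phase takes fewer than $2z$ steps. Also, w.h.p. no clause contains a variable three times. We stop the analysis if any of these statements is seen to fail.

\medskip
\noindent\emph{Phase 1 seldom fails.} We use a queue argument as in \cite{cr}. At the start, expose only whether each position is on $U$, positive on $O$, or negative on $O$. When a variable is read, expose its positions and signs. This information determines the run. The unread positions remain independent and uniform over the unread variables of their side, with uniform signs on $U$. So a step hits each other unread position independently, with probability at most $4/n$.

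Let $Q_t$ be the number of pending clauses with exactly one unread position after step $t$, with $Q_t=0$ once we have stopped. A clause can join these only if it was already pending and is hit. Thus $Q_0=0$ and $Q_{t+1}\le\max(Q_t-1,0)+A_t$, where given the past $A_t$ is dominated by a binomial variable with parameters $2zk$ and $4/n$. For large $k$,
\[
\Ex2^{Q_{t+1}}\le e^{8/k}\,\frac{\Ex2^{Q_t}+1}2\le\frac23\big(\Ex2^{Q_t}+1\big).
\]
By induction $\Ex2^{Q_t}\le2$, so $\Ex Q_t\le1$. A failure needs a hit on one of these $Q_t$ clauses, or two hits on one pending clause. Its total probability is at most $2z(4/n+2zk^2(4/n)^2)\le72/k^2$.

\medskip
\noindent\emph{The remaining formula is satisfiable.} After Phase 2, a set of $N\ge|U|-2z$ variables is unread. A clause $C$ that is still unsatisfied was not pending at the end of Phase 1, so it has $j_C\ge k/20$ unread positions. These hold independent uniform literals. Put $W=\sum_C2^{-j_C}$.

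By the Chernoff bound, w.h.p. each of the $e^{o_k(1)n}$ assignments with at most $2z$ false variables falsifies at most $2^{-k}m+\epsilon n/20$ clauses. Setting all unread variables to true gives such an assignment. Given the exposed information, the number of clauses it falsifies has mean $W$ and variance at most $m$. So w.h.p.
\[
W\le(\rho\ln2+\epsilon/10)n\le(1-\epsilon/2)N\ln2 .
\]

Condition on exposed information for which this holds. We use a weighted second moment in the manner of \cite{ap}. For a clause of length $j$ and an assignment $\tau$, let $v_p=1$ if the $p$th literal is false and $v_p=-1$ otherwise. Put
\[
w_C(\tau)=1-\kappa_j2^{-j}\sum_{I\subseteq[j],\,|I|\ge2}\ \prod_{p\in I}v_p,\qquad\kappa_j=\frac1{1-(j+1)2^{-j}} .
\]
This vanishes when $\tau$ falsifies $C$. So the formula is satisfiable whenever $X=2^{-N}\sum_\tau\prod_Cw_C(\tau)$ is nonzero. We have $\Ex X=1$ and
\[
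\Ex X^2=\Ex_\theta\prod_C\big(1+\kappa_{j_C}^22^{-j_C}\psi_{j_C}(\theta)\big),\qquad\psi_j(\theta)=\frac{(1+\theta)^j-1-j\theta}{2^j}\in[0,1],
\]
where $\theta$ is the average of $N$ independent uniform signs.

Fix $\theta_0=\theta_0(\epsilon)\in(0,1)$ with $\Pr[\theta>\theta_0]\le2^{-(1-\epsilon/4)N}$. The product is always at most $e^{(1+o_k(1))W}\le2^{(1-\epsilon/3)N}$, so the range $\theta>\theta_0$ contributes $o(1)$. For $\theta\le\theta_0$, Taylor's theorem gives $\psi_j(\theta)\le j^2((1+\theta_0)/2)^j\theta^2$. There the product is at most $e^{\delta N\theta^2}$ with $\delta=o_k(1)$. Since $\Ex e^{\delta N\theta^2}\le(1-2\delta)^{-1/2}$, we get $\Pr[X\ne0]\ge1/\Ex X^2\ge1-o_k(1)-o(1)$. \hfill$\Box$

\section{Lower and Upper Bounds of Model RB}

\begin{description}
\item[Model RB] with constants $k\ge2$, $\alpha,r>0$ and $0<p<1$ is defined by:
\begin{itemize}
\item Input: $n$ variables with $d=n^\alpha$ values each, and $m=rn\ln n$ independent constraints. Each has a uniform scope of $k$ distinct variables and forbids a uniform set of $pd^k$ tuples. As usual, rounding is ignored.
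\item Output: an assignment that no constraint forbids.
\end{itemize}
\end{description}

Put $r_{cr}=-\alpha/\ln(1-p)$ and $\rho=r/r_{cr}$. Xu and Li \cite{xl} proved that $r_{cr}$ is the satisfiability threshold when $\alpha>1/k$ and $k\ge1/(1-p)$. Li, Liu and Xu \cite{llx} proved that $r_{cr}/k$ is the threshold for backtrack-free search, that is, for the existence of a variable order with no dead ends. Dead ends alone do not rule out a clever choice of values or a moderate amount of branching. We show that neither helps.

\begin{theorem}\label{rb}
If $\rho>1/k$, there is $c>0$ such that every fully adaptive BT algorithm for Model RB satisfies
\[
\Pr[\mathcal A\text{ solves }\Phi]\le d^{-cn}\,\Ex|T(\Phi)|+o(1).
\]
If $\rho<1/k$, a fixed BT algorithm of width one solves $\Phi$ w.h.p.
\end{theorem}

\noindent\emph{Proof}: Define $\Delta$ by $(1-p)^\Delta=1/d$, so that $m=\rho\Delta n$. Given the scopes, any $t$ distinct pairs of a constraint and a tuple are all allowed with probability at most $(1-p)^t$.

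Let $\rho>1/k$. Choose $s\in(0,1)$ and an integer $L\ge4/s$ with
\[
k\rho\big((1-s)^{k-1}-L^{1-k}\big)>1 .
\]
Put $\eta=s/(2L)$ and $\gamma=\min(1,\rho\eta^k/8)$. Split $V$ into equal blocks $V_1,\dots,V_L$. A constraint is \emph{private} if its scope lies in one block, and \emph{public} otherwise. W.h.p. the following hold.
\begin{itemize}
\item[(R1)] Every set of at least $\eta n$ variables contains at least $4\gamma\Delta n$ scopes.
\item[(R2)] Every ball of radius $sn$ contains at most $d^{o(n)}$ solutions of the public constraints.
\end{itemize}

Property (R1) follows from the Chernoff bound, since $\Delta\to\infty$. For (R2), let $|U|=\lfloor sn\rfloor$. For $x\in U$, let $m_x$ count the public constraints whose scope meets $U$ in $x$ alone. By the choice of $s$ and $L$, its mean exceeds $\Delta$ by a constant factor. The sum of $m_x$ over any $\lceil n/\sqrt{\ln n}\rceil$ variables of $U$ is binomial, with mean of order $n\sqrt{\ln n}$. By the Chernoff bound and a union bound over $3^n$ pairs of sets, w.h.p. every $U$ has $m_x\ge\Delta$ for all but $o(n)$ of its variables.

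Fix such scopes, a set $U$, and an assignment to $V\setminus U$. Let $\Lambda_x$ be the number of values of $x$ allowed by its $m_x$ constraints. The $\Lambda_x$ are independent. If $m_x\ge\Delta$, then $\Ex\binom{\Lambda_x}t\le\binom dtd^{-t}\le1/t!$, so $\Ex2^{\Lambda_x}\le e$. There are at most $(d+1)^n$ choices of $U$ and the assignment. By Markov's inequality, w.h.p. the sum of these $\Lambda_x$ is $O(n\ln d)$ for all of them. By the inequality of arithmetic and geometric means, $\prod_{x\in U}\Lambda_x\le d^{o(n)}O(\ln d)^n=d^{o(n)}$. Summing over $U$ proves (R2).

\medskip
\noindent\emph{Refining the tree.} From now on, condition on scopes and public constraints that satisfy (R1) and (R2). What remains random is $G_1,\dots,G_L$, where $G_j$ lists the private relations of block $j$. These are independent, and each item depends on only one of them. By Lemma \ref{local}(a), each $E_v$ is a product event.

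An item now has too many possible values for Lemma \ref{track}, so we reveal it bit by bit. Between a node $v$ and its children that read $x$, insert nodes $(v,x,w)$. Here $w$ runs over the prefixes of the concatenated truth tables of the private constraints on $x$. The events of such a node are $E_v$ and $F_v$, each intersected with the event that these tables begin with $w$. Its type is $(R,\sigma,x,|w|)$.

For all nodes $u$ of the refined tree, $E_u$ is a product event, and $\sum_u\Pr[E_u]\le n^{O(1)}\Ex|T(\Phi)|$. Each node has at most $B=n+d$ children. Nodes of one type still have disjoint events $F_u$, and there are at most $(d+1)^nn^{O(1)}$ types. So, as in Lemma \ref{local}(b), w.h.p. the instance lies in no $E_u$ with $\Pr[E_u\mid F_u]\le d^{-2n}$. Let $\Omega$ be the event that this holds and that $\mathcal A$ solves $\Phi$. Define $\Omega_u$ by the path to the output, as before.

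Apply Lemma \ref{track} with the output as the label, $\xi=d^{-2\gamma n}$ and $\xi'=d^{-\gamma n}$. By (R1), a fixed assignment satisfies the private constraints with probability at most $d^{-4\gamma n}$. So the condition at the root holds. A leaf determines the instance, so the condition at the leaves holds too.

\medskip
\noindent\emph{Bounding $\Pr[D_u\mid E_u]$.} Let $X$ be the set of labels critical at $u$, so $|X|\le d^{2\gamma n}$. Let $U_j$ be the set of unread variables of $V_j$, omitting $x$ if $u$ is an inserted node. For each $j$, pick members of $X$ one after another, always taking the first eligible one, until none is eligible. A member is eligible if it satisfies all constraints inside $U_j$, and on at least $\eta n$ variables of $U_j$ it has a value that no earlier pick has there. The picks for block $j$ depend only on $G_j$.

By (R1), each pick requires $4\gamma\Delta n$ new pairs of a constraint and a tuple to be allowed. The relations inside $U_j$ are independent of $F_u$. So with $h=\lceil2/\gamma\rceil$, the probability of $h$ or more picks is at most $(|X|d^{-4\gamma n})^h\le d^{-4n}$ given $F_u$. It is therefore at most $d^{-2n}$ given $E_u$.

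Take an instance in $D_u$ with fewer than $h$ picks in every block. Its output is not eligible at the end. So on all but $\eta n$ variables of each $U_j$, the output agrees with some pick. For each variable, record the number of the first such pick, or 0 if there is none. Let $D'$ be the set of these instances that have the most likely record. Then
\[
\mu:=\Pr[D'\mid E_u]\ge h^{-n}\big(\Pr[D_u\mid E_u]-Ld^{-2n}\big).
\]
Suppose two instances in $D'$ differ only in $G_j$. Their outputs agree on the read variables, and on the variables of other blocks that have a nonzero record. So the outputs are within distance $|V_j|+1+L\eta n\le sn$.

Draw two independent instances $G,G'$ from $E_u$. Since $E_u$ is a product event, Lemma \ref{box} shows that with probability at least $\mu^{2^L}$ all their blockwise hybrids lie in $D'$. In that case the output of $G'$ is reached from that of $G$ by $L$ steps of length at most $sn$, through solutions of the public constraints. By (R2), only $d^{o(n)}$ assignments can be reached in this way. For each of them, $G'$ lies in $D'$ and has that output with probability at most $\xi'$. Hence $\mu^{2^L}\le d^{-(\gamma-o(1))n}$, and
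\[
\Pr[D_u\mid E_u]\le d^{-(\gamma2^{-L}-o(1))n}.
\]
Apply Lemma \ref{track} and average over the scopes and public constraints. This proves the lower bound with $c=\gamma2^{-L-1}$.

\medskip
\noindent\emph{The upper bound.} This is essentially the greedy half of \cite{llx}, with an order that a fixed BT algorithm can use. Let $k\rho<\rho'<1$. Call a variable \emph{heavy} if it is in more than $\rho'\Delta$ constraints. Read the heavy variables first, breaking ties by name. Give each variable the first value allowed by the constraints that it completes.

W.h.p. no two variables lie together in three scopes. Fix a constant $h$. The expected number of ways to choose a variable, $h$ neighbours of it, and constraints that join it to them is $n(\ln n)^{O(h)}$. If these neighbours are all heavy, at least $h\rho'\Delta-h^2$ other constraints meet them, against a mean of at most $hk\rho\Delta$. By the Chernoff bound this has probability at most $n^{-c'h}$, with $c'>0$ independent of $h$. So for $h>1/c'$, w.h.p. no variable has $h$ heavy neighbours. A heavy variable then completes at most $2h$ constraints, and every variable completes at most $\rho'\Delta$.

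The order depends only on the scopes, and the relations that a variable completes have not been consulted before. So each of its values is allowed with probability at least $d^{-\rho'}$. These $d$ events are negatively associated, being increasing functions of disjoint coordinates of independent uniform subsets of fixed size \cite{jp}. The algorithm therefore fails with probability at most $n\exp(-d^{1-\rho'})+o(1)=o(1)$. \hfill$\Box$

\section{Discussion and Future Work}

The two problems behave differently under BT model. On Model RB, trees of expected size $d^{o(n)}$ reach no higher threshold than a single greedy pass. On random $k$-SAT with large $k$, the model reaches far beyond the clause density $2^k\ln k/k$ of known efficient algorithms, and it stops at the freezing density predicted in \cite{bdsz}. Theorem \ref{upper} relies on exhaustive search inside the choice function, so it gives no efficient algorithm. It shows that a BT lower bound at a smaller density must restrict either that function or the content of an item.

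Several questions remain. For fully adaptive algorithms we bound the expected size of the whole tree. We do not bound the part visited by depth-first search, as \cite{bt} does for its constructed formulas. The constant $c$ in Theorem \ref{lower} is extremely small, and the true exponents are unknown for both problems. Our $k$-SAT proofs need large $k$ and say nothing about random 3-SAT. Finally, the lemmas of Section 2 apply to any CSP, and it would be interesting to use them to find the BT threshold of random graph colouring.

\end{document}
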